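# Exact Isotropic Total Variation Denoising Is PosSLP-Hard and in General Not Solvable by Radicals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Primal-dual fixed-point algorithms for image restoration are designed to avoid an exact evaluation of the proximity operator of the total variation. For one-dimensional and anisotropic total variation, this operator can be evaluated exactly in polynomial time. We prove two obstructions for isotropic total variation with the standard forward differences and Neumann boundary conditions. First, deciding whether the gradient of the denoised image is nonzero at a given pixel is PosSLP-hard, even for polynomially bounded integer data. A polynomial-time exact algorithm would therefore determine the sign of every integer given by an arithmetic circuit. Second, fix an $N\times M$ grid with $N\ge3$, $M\ge2$, and a rational regularization parameter. For a proportion of integer images that tends to one as the range of gray values grows, the denoised image generates a number field of degree at least $4^{(N-1)\lfloor M/2\rfloor}$ and cannot be expressed by radicals. Both results concern exact solutions, not approximation.

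**Keywords:** total variation; proximity operator; primal-dual; PosSLP; Galois group

**MSC:** 68Q17; 68U10; 90C25; 12F10

## 1. Introduction

Many models of image restoration take the form

$$\min_x\ f(x)+\mu\|x\|_{TV}, \tag{1}$$

where $f$ is smooth and convex, $\mu>0$, and $\|x\|_{TV}$ is the total variation. Each step of the forward–backward algorithm for (1) evaluates a proximity operator. That is, it solves a denoising problem of Rudin, Osher and Fatemi [1]:

$$x^*=\arg\min_x\ \frac12\|x-b\|^2+\mu\|x\|_{TV}. \tag{2}$$

Much work has gone into approximating or avoiding this step. Chambolle [2] and Beck and Teboulle [3] solved the dual of (2) iteratively. Loris and Verhoeven [4] and Chen et al. [5] replaced the inner loop by a single dual step, which gives the algorithm PDFP$^2$O. Huang et al. [6] added over-relaxation and variable metrics to obtain Rv_PDFP$^2$O. These methods start from the working assumption that (2) has no usable exact solution.

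For the two closest relatives of the isotropic model, exact algorithms do exist. In one dimension, (2) is solvable in linear time [7]. For anisotropic total variation, it is solvable in polynomial time by parametric maximum flow [8,9], and exact solvers for such polyhedral models continue to be developed [10].

The isotropic model can be approximated to high accuracy by second-order cone programming [11]. Its dual constraint set is not a polytope, so some of the anisotropic structure is lost [12]. Kyng and Zhang [13] proved that a class of linear systems arising in interior point methods for total variation is as hard as general linear systems. Neither fact rules out an exact algorithm or a formula for (2). To our knowledge, no published result addresses these two questions. Table 1 summarizes the situation.

**Table 1.** Exact solution of (2) for rational data.

| Model | Solution | Exact computation |
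|---|---|---|
| One-dimensional [7] | rational | linearly many operations |
| Anisotropic [8,9] | rational | polynomial time |
| Isotropic (this paper) | in general of exponential degree, not expressible by radicals | PosSLP-hard |

We show that a single isotropic denoising problem can evaluate the sign of an arbitrary arithmetic circuit. Consequently, deciding whether the minimizer has an edge at a given pixel is at least as hard as any decision problem solvable with polynomially many exact arithmetic operations (Theorem 1). We also determine the algebraic degree and the Galois group of the smooth branch of (2) for images with two rows. This gives an unconditional obstruction to closed formulas on every grid of size at least $3\times2$ (Theorem 2).

The paper is arranged as follows. Section 2 collects definitions and related work. Section 3 proves the hardness theorem. Section 4 proves the algebraic theorem and states the consequences for algorithms. Section 5 concludes.

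## 2. Preliminaries and Related Work

An image is a real function on $\{1,\dots,N\}\times\{1,\dots,M\}$. The directions $e_1$ and $e_2$ are called east and north. As in [2],

$$(Lx)_p=(x_{p+e_1}-x_p,\ x_{p+e_2}-x_p),\qquad \|x\|_{TV}=\sum_p|(Lx)_p|,$$

where $|\cdot|$ is the Euclidean norm and a difference that leaves the grid is zero. An image $x$ solves (2) if and only if there is a field $v$ such that

$$x+\mu L^*v=b,\qquad |v_p|\le1,\qquad \langle v_p,(Lx)_p\rangle=|(Lx)_p|\quad\text{for all }p. \tag{3}$$

Multiplying $b$ and $\mu$ by the same positive number multiplies $x^*$ by that number.

The *stencil* of $p$ is the part of $\{p,p+e_1,p+e_2\}$ inside the grid. Its edges join $p$ to its other pixels. A set of pixels is *rigid* if it is connected by the edges of the stencils that it contains. Given a partition of the grid into rigid sets, called *zones*, a pixel is *inner* if its stencil lies in one zone.

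**Lemma 1.** *Let $\mu=1$ and let $x$ be constant on each zone. Let $v$ vanish at inner pixels and satisfy the last two conditions in (3). If $e=b-x-L^*v$ has sum zero on every zone and $\|e\|_1\le1$, then $x=x^*$.*

**Proof.** In each zone, choose a spanning tree made of edges of inner stencils. There is a flow $z$ on these trees with $L^*z=e$. Each component of $z$ is, up to sign, the sum of $e$ over a subtree, so its modulus is at most $1/2$. Since $z$ is supported on inner pixels, where $Lx=0$, the field $v+z$ satisfies (3). □

A *straight-line program* is a sequence $a_0=1,a_1,\dots,a_k$ in which each term is the sum, difference or product of two earlier terms. PosSLP is the problem of deciding whether $a_k>0$. Allender et al. [14] proved that $\mathrm P^{\mathrm{PosSLP}}$ is the class of Boolean languages decidable in polynomial time by constant-free real machines with unit-cost arithmetic and comparisons. This class contains the sum-of-square-roots problem.

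We use the following facts on thin sets [15, Sections 3.3 and 3.4]. Let $Y$ be a geometrically irreducible variety over $\mathbb Q$, and let $\pi:Y\to\mathbb A^k$ be dominant, generically finite and defined over $\mathbb Q$.

**(H1)** (Hilbert) For rational $b$ outside a thin set, $\pi^{-1}(b)$ is a single Galois orbit of size $\deg\pi$. Its Galois group is the generic Galois group, which contains the monodromy group of $\pi$.

**(H2)** (Cohen) A thin set contains $O(B^{k-1/2}\log B)$ integer points with coordinates bounded by $B$.

### Related Work

Tarasov and Vyalyi [16] reduced the comparison of arithmetic circuits to exact semidefinite feasibility, where the constraints can be chosen freely. In (2), only $b$, $\mu$ and the size of the grid can be chosen. Our reduction uses two known devices: reading products from Taylor expansions at doubly exponentially small scales, as in [17], and crossing wires by additions, as in [18].

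Bajaj [19] proved that the Fermat–Weber problem is not solvable by radicals. The system in Section 4.1 is a structured multivariate eigenvalue problem, and its solution count agrees with the generic count of Chu and Watterson [20]. Determining a Galois group through local monodromy is a classical method [21].

## 3. Hardness of Exact Denoising

We first encode a straight-line program in a planar network whose only nonlinearity is squaring. We then construct an image whose flat zones simulate this network.

### 3.1. A Planar Network of Squares

Consider the nodes $\nu=(\nu_1,\nu_2)\in\mathbb Z^2$ with $\nu_1,\nu_2\le n$ and $\nu_1+\nu_2\ge n$. The *layer* of $\nu$ is $\nu_1+\nu_2-n$, and $(n,n)$ is the *apex*. Given *biases* $\beta_\nu$, set $U_\nu=\beta_\nu$ in layer $0$. In the other layers, set

$$U_\nu=\beta_\nu+\sum_{\nu'\in\{\nu-e_1,\nu-e_2\}}w_{\nu'}U_{\nu'}^2, \tag{4}$$

where $w_{\nu'}=w'$ in layer $0$ and $w_{\nu'}=w$ elsewhere.

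**Lemma 2.** *From a straight-line program with value $a\ne0$, one can compute in polynomial time a polynomially bounded $n$ and biases with the following properties. Each bias belongs to a fixed finite list of Laurent polynomials in $w$ over $\mathbb Q$. For all $w,w'\in(0,1/2]$, the value $U_{(n,n)}$ is nonzero and has the sign of $a$.*

**Proof.** We take $n=2n_1$, with $n_1$ determined below. Each node receives a *gain*

$$\lambda_\nu\in\{0,\ \pm1,\ \pm1/4,\ 1/(2w)\}.$$

The gain is zero in the layers below $n_1$ and at the apex. Put $o_\nu=\lambda_\nu/(2w)$. Choose $\beta_\nu=w/4$ in layer $0$, and $\beta_\nu=o_\nu-\sum_{\nu'}w\,o_{\nu'}^2$ elsewhere. Then $\xi_\nu=U_\nu-o_\nu$ satisfies

$$\xi_\nu=\sum_{\nu'}\big(\lambda_{\nu'}\xi_{\nu'}+w_{\nu'}\xi_{\nu'}^2\big). \tag{5}$$

In layer $n_1$, all the $\xi_\nu$ equal one number $\delta$, and $0<\delta\le(w/4)^{2^{n_1}}$.

From that layer on, regard the $\xi_\nu$ as polynomials in $\delta$, and index the nodes of a layer by $j=\nu_1-\nu_2$. Suppose that $\xi_j=c_j\delta^E+O(\delta^{E+1})$ throughout a layer. By (5), the coefficients of $\delta^E$ in the next layer are

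$$\lambda_{j-1}c_{j-1}+\lambda_{j+1}c_{j+1}.$$

If all gains in the layer vanish, we may instead replace $E$ by $2E$. The new coefficients are then $w(c_{j-1}^2+c_{j+1}^2)$.

We store a list of numbers as the coefficients of some *marked* nodes, and give all unmarked nodes gain zero. Initially the list is $(1)$. Between operations, marked nodes are kept at distance at least $4$. The following operations are available.

- *Move, scale or delete.* Give a marked node the desired gain and mark one of its two successors, or neither. Moves also create room for the other operations.
- *Duplicate.* Mark both successors, and then their two outer successors.
- *Add neighbors.* Bring two marked nodes to distance $2$ and mark their common successor.
- *Square all entries.* Copy each entry $c$ to both successors and apply a layer of zero gains. Their common successor holds $2wc^2$, which we scale by $1/(2w)$.

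Neighboring entries can be exchanged through

$$(c,c')\to(c,\ c+c',\ c')\to(-c,\ c+c',\ c+c',\ -c')\to(c',c).$$

Suppose that the list is $(a_0,\dots,a_{i-1})$. Since $a_0=1$, each of $a_0,\dots,a_i$ is a product $cc'$ whose factors are entries, or sums or differences of two entries. By $4cc'=(c+c')^2-(c-c')^2$, the list $(a_0,\dots,a_i)$ is obtained with one squaring operation and polynomially many linear ones.

Thus $a$ is reached after polynomially many layers, and we let $n_1$ be their number. We perform this construction on the unbounded lattice and translate it so that the last marked node is the apex. Nodes outside the triangle do not affect the apex.

At the apex, $\xi=a\delta^E+O(\delta^{E+1})$. Since $2(|\lambda_\nu|+w)\le2/w$, induction in (5) bounds the sum of the moduli of its coefficients by $(2/w)^{2^{n_1}}$. Therefore

$$|\xi-a\delta^E|\le(2/w)^{2^{n_1}}\delta^{E+1}<\delta^E\le|a|\delta^E .$$

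As $U_{(n,n)}=\xi$, the lemma follows. □

### 3.2. Construction of the Image

We use $\mu=1$ and rescale at the end. The image consists of a square array of copies of the tile in Figure 1, surrounded by a dotted frame of width two.

```
13   . . . V V V . . . . . . .
12   . . . V V V V . . . . . .
11   . . . V V . . . . . . . .
10   . . . V V . . . . . . . .
 9   . . . V V F F F . . . . .
 8   . . . V V F F F F . . . .
 7   . . . V V F F F F . . H .
 6   . . . V V F F F F . . H H
 5   . . . C C F F F F . . H H
 4   C C C C C C H H H H H H H
 3   C C C C C C H H H H H H H
 2   . . C C C . . . . . . . .
 1   . . . C C . . . . . . . .
```

**Figure 1.** The tile. Columns are numbered $1,\dots,13$ from left to right, and pixels are written as (column, row).

We call $C,F,H,V$ the *pieces* of a tile, and $H,V$ its *arms*. The connected components of the dotted pixels in the whole image are the *pockets*. The following properties can be read from Figure 1.

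**(T1)** Every piece has $19$ pixels. All pieces and pockets are rigid.

**(T2)** A stencil meets three different pieces or pockets only at the two *junctions* of a tile. At $p=(6,4)$, the pixels $p,p+e_1,p+e_2$ lie in $C,H,F$. At $p=(5,5)$, they lie in $C,F,V$.

**(T3)** Away from junctions, the pairs of pieces that share a stencil are the following: $C$ or $F$ with either arm of the same tile, $H$ with the piece $C$ to its east, and $V$ with the piece $C$ to its north. We say that these pieces *touch*. A union of pieces connected by touching is rigid.

**(T4)** Away from junctions, $p$ is separated from both $p+e_1$ and $p+e_2$ only at eight *corners* per tile. Each corner stencil meets one piece and one pocket. The corners are $(3,1),(2,2)$ for $C$; $(8,9),(9,8)$ for $F$; $(12,7),(13,6)$ for $H$; and $(7,12),(6,13)$ for $V$.

**Zones.** Take $n$ from Lemma 2, and put $T=n+3$ and $K=2n+10$. Tiles are indexed by $\mathbb Z^2$. For every node $\nu$, in layer $\ell$, put $g=K\nu$ and make the following assignments.

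1. The *core zone* of $\nu$ has *grade* $\ell+2$. It consists of:
   - the piece $C$ of $g$;
   - the pieces $C,F,H$ of $g-ke_1$ and $C,F,V$ of $g-ke_2$, for $1\le k<K$;
   - the pieces $H$ of $g-e_1-2e_2$ and $g-e_1-4e_2$;
   - if $\ell\ge1$, the piece $H$ of $g-Ke_1$ and the piece $V$ of $g-Ke_2$.
2. Unless $\nu$ is the apex, the tile $g$ is a *gate*. At the apex, we add the pieces $F,H$ of $g$ to the core zone and call this zone $O$. The four pieces of the next tile to the east form a zone $O'$.
3. The tiles $g-ke_1-2e_2$, for $k=T+\ell+2,\dots,1$, are gates and form the *positive chain* of $\nu$. Each has a *chain zone*, consisting of its piece $C$ and, except for the first tile, the piece $H$ of the preceding tile. These zones have grades $-T,\dots,\ell+1$.
4. The *negative chain* is defined in the same way, with $4e_2$ in place of $2e_2$.

The piece $F$ of each gate is a zone, called its *leaf*. Each arm of a gate that is still unassigned is a zone, called a *sink*. The remaining pieces, grouped by touching, form the *passive* zones. Each pocket is also a zone. We take the array large enough to leave a border of passive tiles, so the image has side $N=O(n^2)$. By (T1) and (T3), all zones are rigid.

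The *input* of a gate is the zone containing its piece $C$. Its two *targets* are the zones containing its arms. A gate has the grade of its input, and its targets have the next grade; this defines the grades of sinks. Every zone is the input of at most one gate and a target of at most four. We write $m_Z$ for the number of pixels in a zone $Z$.

**Heights.** We give every zone other than a pocket a rational height $\gamma_Z$. Both targets of a gate have the height of its input plus a *jump* $J$, where $|J|\ge1$. If the input has $m$ pixels, the *weight* of the gate is defined as

$$W(m,J)=\frac{\operatorname{sgn}J}{2\,(m|J|+2m/19+2)^2}. \tag{6}$$

Note that $|W(m,J)|<10^{-3}$.

A core zone has height equal to its layer, and $O'$ has height $n$. Thus core gates have jump $1$. They have one weight $w'$ in layer $0$ and one weight $w$ in the other layers. Take the biases $\beta_\nu$ from Lemma 2.

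All gates of a chain except the last have the same positive integer jump $J_0$. We choose it, of polynomial size, so that $w_0=W(38,J_0)$ satisfies $5000|\beta_\nu|w_0^2<1$ for all $\nu$. The last gates of the positive and negative chains of $\nu$ have jumps $J_+$ and $-J_-$, where

$$\frac1{38J_\pm+6}=\frac1{100}\pm50\beta_\nu w_0^2 .$$

Then $J_\pm>1$, and

$$W(38,J_+)+W(38,-J_-)=\beta_\nu w_0^2. \tag{7}$$

These jumps determine the heights along each chain, backwards from its core zone. All passive zones receive one integer height $\gamma_{\min}$, at least $1$ below the other heights.

There are only a bounded number of distinct biases, jumps and weights. Each has a polynomially bounded numerator and denominator. Hence the heights are polynomially bounded and have a polynomially bounded common denominator. For the same reason, the weights have a polynomially bounded common denominator $\Gamma\ge2/w_0$.

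**Data.** Define

$$\bar x=\gamma_Z-\frac{2\sqrt2}{19}\ \text{ on each non-pocket zone }Z,\qquad \bar x=\gamma_{\min}-2\ \text{ on the pockets}.$$

The zones $O$ and $O'$ share the stencils of two *contact pixels*, namely $(13,3)$ and $(13,4)$ in the apex tile. Put $\bar v_p=(-1,0)$ there. At the other non-inner pixels we have $|(L\bar x)_p|\ge1$, and we put $\bar v_p=(L\bar x)_p/|(L\bar x)_p|$. At inner pixels, put $\bar v_p=0$.

By (T2) and (T4), $\bar v_p$ has integer components except at corners. Each corner contributes $\sqrt2$ to the sum of $L^*\bar v$ over its piece. Since every piece has two corners and $19$ pixels, the irrational terms cancel:

$$\sum_{p\in Z}(\bar x+L^*\bar v)_p\in m_Z\gamma_Z+\mathbb Z\quad\text{for each non-pocket zone }Z. \tag{8}$$

Let $d=1/(C_1\Gamma N^4)$, where $C_1$ is a sufficiently large absolute integer. Let $\mu_0$ be a polynomially bounded common denominator of $d$ and the heights.

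Round each entry of $\bar x+L^*\bar v$ to a nearest multiple of $1/\mu_0$. By (8), we can then correct one pixel in each non-pocket zone to obtain an image

$$b=\bar x+L^*\bar v+\omega,\qquad \mu_0b\ \text{integral},\qquad \|\omega\|_1\le2N^2d, \tag{9}$$

with prescribed zone sums $\omega_Z$ of $\omega$. We prescribe $\omega_Z=d$ on the first zone of every chain and $\omega_Z=0$ on all other non-pocket zones. The construction takes polynomial time.

### 3.3. Analysis of the Minimizer

Let $y$ be constant on zones. For a gate with input $Z$, leaf $F$, targets $Z_1,Z_2$ and jump $J$, put

$$s=y_F-y_Z,\qquad D_i=J+y_{Z_i}-y_Z,\qquad R_i=\sqrt{D_i^2+s^2}.$$

The gradients of $\bar x+y$ at its junctions are $(D_1,s)$ and $(s,D_2)$. Define the strongly convex function

$$\Psi(y)=\sum_Z\Big(\frac{m_Z}2y_Z^2-\omega_Zy_Z\Big)+\sum_{\text{gates}}\sum_{i=1}^2\big(R_i-D_i\operatorname{sgn}J\big)+4\max\{y_{O'}-y_O,0\}. \tag{10}$$

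From now on, $y$ is its minimizer. All implied constants in this subsection are absolute.

**Lemma 3.** *For the data (9) and $\mu=1$, we have $x^*=\bar x+y$ and $\|y\|_\infty\le4N^2d$.*

**Proof.** The gate terms and the last term in (10) are nonnegative and vanish at zero. Hence $\Psi(y)\le\Psi(0)$ gives $\|y\|\le2\|\omega\|$, where $y$ is viewed as an image. This proves the bound.

Let $\vartheta\in[0,4]$ be the subgradient of the last term of (10) that occurs in the optimality condition. Then $m_{O'}y_{O'}+\vartheta=0$, with $m_{O'}=76$.

Put $x=\bar x+y$. Let $v$ be the normalized gradient of $x$ at the junctions of gates, let $v_p=(-1+\vartheta/2,0)$ at the contact pixels, and let $v=\bar v$ elsewhere. Every other non-inner stencil meets exactly two zones, on which $\bar x$ differs by at least $1$. The direction of the gradient there is unchanged by $y$. Thus $v$ satisfies the last two conditions in (3).

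The optimality conditions for (10) say that

$$e=b-x-L^*v=\omega-y-L^*(v-\bar v)$$

has sum zero on every zone. Also, $|v_p-\bar v_p|=O(\|y\|_\infty)$, so $\|e\|_1=O(N^4d)$. This is at most $1$ when $C_1$ is large, and Lemma 1 applies. □

A gate sends to its target $Z_i$ the *current*

$$q_i=\operatorname{sgn}J-\frac{D_i}{R_i}=\frac{s^2\operatorname{sgn}J}{R_i(R_i+|D_i|)}. \tag{11}$$

For a graded zone $Z$, let $u_Z$ be $\omega_Z$ plus the sum of the currents that it receives.

**Lemma 4.** *The following statements hold:*

(1) *If $u_O>0$, then $y_O>y_{O'}$. If $u_O\le0$, then $y_O=y_{O'}$.*

(2) *Every graded zone satisfies $|y_Z|\le|u_Z|$.*

(3) *At a gate with input $Z$,*

$$q_i=(1+\theta_i)\,W(m_Z,J)\,u_Z^2,\qquad \theta_i=O(|y_Z|+|y_{Z_1}|+|y_{Z_2}|). \tag{12}$$

**Proof.** The optimality conditions at $O$ and $O'$ are

$$m_Oy_O=u_O+\vartheta,\qquad m_{O'}y_{O'}=-\vartheta .$$

Since $y$ is small, $\vartheta<4$, and therefore $y_O\ge y_{O'}$. If the inequality is strict, then $\vartheta=y_{O'}=0$ and $u_O=m_Oy_O>0$. Otherwise, $u_O=(m_O+m_{O'})y_{O'}\le0$. This proves (1), and (2) for $O$. For a sink, (2) follows from $m_Zy_Z=u_Z$.

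At a gate, put $c=1/R_1+1/R_2$. The optimality conditions for its leaf and input are

$$19y_F+cs=0,\qquad m_Zy_Z-cs+q_1+q_2=u_Z .$$

Hence $y_Z=-(1+c/19)s$, and in particular $|s|\le|y_Z|$. Since $q_i=O(s^2)$,

$$u_Z=-s\big(m_Z(1+c/19)+c+O(|s|)\big). \tag{13}$$

As $m_Z\ge19$, this proves (2) for inputs.

Finally, $R_i$ and $|D_i|$ equal $|J|$ up to a relative error $O(|y_Z|+|y_{Z_i}|)$. Substituting (13) into (11) gives (12), with the weight (6). □

We can now prove the first main result.

**Theorem 1.** *Given a square integer image $b$, a positive integer $\mu$ and a pixel $p$, deciding whether the solution of (2) satisfies $(Lx^*)_p\ne0$ is PosSLP-hard under polynomial-time many-one reductions. The same holds for deciding whether $x_p^*>x_{p+e_1}^*$. Both statements remain true when $b$ and $\mu$ are written in unary.*

**Proof.** Replace the value $a$ of the program by $2a-1$. This makes it nonzero and preserves the answer. Construct (9), and output the image $\mu_0b$, the parameter $\mu_0$ and a contact pixel $p$. These data are polynomially bounded integers.

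By Lemma 3 and scaling, the gradient of the minimizer at $p$ is $\mu_0(y_{O'}-y_O,0)$. By Lemmas 2 and 4, it suffices to prove that $u_O$ has the sign of $U_{(n,n)}$.

*Step 1: size of the currents.* Let $\eta_t$ be the maximum of $|u_Z|$ in grade $t$. By Lemma 3, we may assume $|\theta_i|\le1/4$ in (12). A zone receives at most four currents, so

$$\eta_{-T}=d,\qquad \eta_{t+1}\le\eta_t^2,\qquad \eta_0\le d^{2^T}. \tag{14}$$

All currents entering chain zones are positive. Let $\eta>0$ be the largest one in grade $0$. The other zones of grade $0$ are sinks of the same gates, so $\eta\le\eta_0\le2\eta$. By Lemma 4, every gate of nonnegative grade has $\theta_i=O(\eta)$.

*Step 2: the chains agree in grade $0$.* In one chain, consider the variables belonging to its chain zones of grade at most $0$, together with the leaves and sinks of their gates. These variables minimize a function $\Psi_0(\,\cdot\,;z)$, where $z$ is the value of $y$ on the chain zone of grade $1$.

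The function $\Psi_0$ is the same for all chains and is $1$-strongly convex. Only one junction term involves $z$. Thus, in the region given by Lemma 3, the gradient of $\Psi_0$ is Lipschitz in $z$ with an absolute constant.

Since $|z|\le\eta_1=O(\eta^2)$, the minimizers for any two chains differ by $O(\eta^2)$. By (11), so do the currents entering their chain zones of grade $0$. Each of these currents is therefore $\eta(1+O(\eta))$.

*Step 3: comparison with the network.* For a core or chain zone of grade $t\ge0$, put

$$\widetilde U_Z=u_Z/(w_0\eta)^{2^t}.$$

Steps 1 and 2 give

$$\widetilde U_Z=\frac{1+\theta}{w_0}\quad(t=0),\qquad \widetilde U_Z=\sum(1+\theta)\,W\,\widetilde U_{Z'}^2\quad(t>0). \tag{15}$$

Here the sum runs over the gates with target $Z$, and $Z'$ and $W$ are their inputs and weights. Each occurrence of $\theta$ denotes a separate number of modulus at most $C_2\eta$, where $C_2\ge1$ is absolute.

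If every $\theta$ is replaced by zero, all chain values in (15) become $1/w_0$. By (7), the two chains of $\nu$ then contribute exactly $\beta_\nu$. The core values therefore become the numbers $U_\nu$ in (4).

Regard the $\theta$'s as indeterminates. By induction, a value of grade $t$ is a polynomial whose coefficients have moduli summing to at most $\Gamma^{2^t}$. Indeed, $2/w_0\le\Gamma$, and each sum in (15) has at most four terms with $|W|<10^{-3}$. Since $1/w_0$ is an integer, the constant term has a denominator dividing $\Gamma^{2^t-1}$.

The zone $O$ has grade $t=n+2=T-1$, and $U_{(n,n)}\ne0$. If $C_1\ge2C_2$, then (14) gives $C_2\eta<\Gamma^{-2^{t+1}}$. Consequently,

$$|\widetilde U_O-U_{(n,n)}|\le C_2\eta\,\Gamma^{2^t}<\Gamma^{-2^t}\le|U_{(n,n)}| .$$

The two signs agree, as required. □

**Remark 1.** Apply the construction to programs with positive value. By (14), there are arbitrarily large $N\times N$ instances with polynomially bounded integer data for which

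$$0<|(Lx^*)_p|\le2^{-2^{c\sqrt N}},$$

where $c>0$ is absolute. Thus polynomially many correct digits of $x^*$ need not reveal its edges.

## 4. Algebraic Structure of the Minimizer

In this section, we study the optimality equations over $\mathbb C$. We treat two rows first and then pass to arbitrary grids.

### 4.1. Images with Two Rows

Let $M=2$ and $n=N-1\ge2$. Write $(Dx)_i=(Lx)_{(i,1)}$ for $1\le i\le n$. The corresponding edges form a forest, so $D$ is surjective. The matrix $G=DD^{\mathsf T}$ is symmetric and block tridiagonal, with

$$G_{ii}=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad G_{i,i+1}=\begin{pmatrix}-1&-1\\0&0\end{pmatrix}.$$

Suppose that $\mu=1$ and that no two neighboring pixels of $x^*$ are equal. The terms of the total variation in the last row and column are then locally linear, and can be absorbed into $b$. Equation (3) becomes

$$x+D^{\mathsf T}v=b,\qquad (Dx)_i=r_iv_i,\qquad v_i^{\mathsf T}v_i=1. \tag{16}$$

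Let $\mathbb S=\{z\in\mathbb C^2:z^{\mathsf T}z=1\}$. Eliminating $x$ gives $\Theta(v,r)=Db$, where

$$\Theta:\mathbb S^n\times\mathbb C^n\to\mathbb C^{2n},\qquad \Theta(v,r)=Gv+(r_iv_i)_{i=1}^n .$$

**Lemma 5.** *The map $\Theta$ is finite and has degree $4^n$.*

**Proof.** The fiber over $c$ is defined by the $2n$ quadratic equations

$$v_i^{\mathsf T}v_i=1,\qquad \det\big(v_i,(Gv-c)_i\big)=0, \tag{17}$$

together with $r_i=v_i^{\mathsf T}(c-Gv)_i$. We show that the quadratic parts of (17) have no common nonzero root.

Suppose that $z$ is such a root. On its support, write $z_i=\zeta_i(1,\sigma_i)^{\mathsf T}$, where $\sigma_i^2=-1$. The determinant equation is equivalent to $(1,\sigma_i)(Gz)_i=0$. On a maximal run of consecutive indices in the support, we obtain $S\zeta=0$. Here $S$ is symmetric and tridiagonal, with

$$S_{ii}=2\sigma_i,\qquad S_{i-1,i}^2=(1+\sigma_i)^2=2\sigma_i .$$

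The reciprocals of the pivots in Gaussian elimination satisfy

$$\rho_i=\frac1{2\sigma_i(1-\rho_{i-1})},$$

starting from $\rho=0$ before the run. If $\operatorname{Re}\rho_{i-1}\le1/2$, then the next pivot is nonzero, and

$$|\operatorname{Re}\rho_i|=\frac12\Big|\operatorname{Im}\frac1{1-\rho_{i-1}}\Big|\le\frac1{4\operatorname{Re}(1-\rho_{i-1})}\le\frac12 .$$

Thus $S$ is nonsingular, which is a contradiction.

It follows that $v$ and $r$ remain bounded when $c$ does. Hence $\Theta$ is proper, and so finite. The system (17) has no solutions at infinity, and Bézout's theorem gives the degree $2^{2n}$. □

**Lemma 6.** *The monodromy group of $\Theta$ is the symmetric group $S_{4^n}$.*

**Proof.** Use local coordinates $v_i=(\cos\phi_i,\sin\phi_i)^{\mathsf T}$, and put $\tau_i=(-\sin\phi_i,\cos\phi_i)^{\mathsf T}$. Up to sign, the Jacobian of $\Theta$ is the determinant of

$$\mathcal H=(\tau_i^{\mathsf T}G_{ij}\tau_j)_{i,j}+\operatorname{diag}(r).$$

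This matrix is symmetric and tridiagonal, with

$$\mathcal H_{i,i+1}=\sin\phi_i\,(\cos\phi_{i+1}-\sin\phi_{i+1}).$$

For each fixed $v$, its determinant is a nonzero polynomial in $r$. Therefore every component of the ramification hypersurface $\det\mathcal H=0$ dominates $\mathbb S^n$.

At a general point of such a component, all $\mathcal H_{i,i+1}$ are nonzero. The kernel is then spanned by one vector $t$, with $t_1t_n\ne0$. If another entry $t_i$ vanished, the principal blocks before and after $i$ would both be singular. They depend on disjoint sets of the variables $r_j$, so this occurs only in codimension two. Hence all $t_i$ are nonzero at a general point.

The adjugate of $\mathcal H$ is a nonzero multiple of $tt^{\mathsf T}$. Thus $\partial\det\mathcal H/\partial r_1\ne0$, and the ramification index is two. Moreover, the image of $d\Theta$ is the hyperplane

$$\Big\{c:\ \sum_it_i\tau_i^{\mathsf T}c_i=0\Big\}. \tag{18}$$

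Since $\Theta$ is finite, the branch locus is a hypersurface, and (18) is its tangent hyperplane at the image of a general ramification point.

Suppose that two distinct ramification points $(v,r)$ and $(v',r')$ lie over a general point of a component of the branch locus. By finiteness, both are general in their components. Their hyperplanes (18) coincide, so $v_i'=\pm v_i$ for every $i$.

The set $I$ of indices with a minus sign is nonempty, because $v$ and $\Theta(v,r)$ determine $r$. For $i\in I$, multiply the $i$th block of $\Theta(v,r)=\Theta(v',r')$ by $\tau_i^{\mathsf T}$. This gives

$$\cos2\phi_i+\sum_{j\in I\setminus\{i\}}\tau_i^{\mathsf T}G_{ij}v_j=0 .$$

The sum contains only first harmonics of $\phi_i$, so this is a nontrivial equation on $\mathbb S^n$. It cannot hold at a general point of a component that dominates $\mathbb S^n$.

Hence a small loop around a general branch point acts as a single transposition. The conjugates of these loops generate the fundamental group of the complement of the branch locus in $\mathbb C^{2n}$. The monodromy action is transitive, because $\mathbb S^n\times\mathbb C^n$ is irreducible. A transitive permutation group generated by transpositions is the full symmetric group. □

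### 4.2. Arbitrary Grids

A *subquotient* of a group is a quotient of one of its subgroups.

**Theorem 2.** *Fix $N\ge3$, $M\ge2$ and a rational $\mu>0$, and put $\Delta=4^{N-1}$. For all images $b\in\{1,\dots,B\}^{N\times M}$, except a proportion $O_{N,M,\mu}(B^{-1/2}\log B)$ as $B\to\infty$, the following statements hold:*

(1) *The field $\mathbb Q(x^*)$ generated by the pixels of the solution of (2) has degree at least $\Delta^{\lfloor M/2\rfloor}$.*

(2) *The Galois group of its normal closure has $S_\Delta$ as a subquotient.*

(3) *If $M=2$, the degree is exactly $\Delta$ and the group is $S_\Delta$.*

**Proof.** By (3), $\|x^*-b\|_\infty\le4\mu$. Hence no two neighboring pixels of $x^*$ are equal, except for a proportion $O(1/B)$ of the images. Rational scaling preserves thin sets, so we may take $\mu=1$ in the algebraic argument.

Fix one of the finitely many sign patterns of the differences along the last row and column. These differences contribute a constant integer vector $c_0$ to (3). With $p$ ranging over the other pixels, let

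$$X=\{(x,r):\ r_p^2=(Lx)_p^{\mathsf T}(Lx)_p,\ r_p\ne0\},\qquad \Phi(x,r)=x+c_0+\sum_p\frac{L_p^{\mathsf T}(Lx)_p}{r_p},$$

where $L_px=(Lx)_p$. The quadratic forms defining $X$ are squarefree and pairwise coprime, since their linear factors have different stencils as supports. They are therefore independent modulo squares, and $X$ is geometrically irreducible.

The Jacobian of $\Phi$ is positive definite at real points with all $r_p>0$. Thus $\Phi$ is dominant and generically finite. Let $Y$ be the Zariski closure of $\{(\Phi(x,r),x)\}$, and let $\pi$ be its projection onto the first factor. For the chosen sign pattern, $(b,x^*)\in Y$. By (H1) and (H2), it suffices to prove the assertions for the degree and monodromy group of $\pi$.

For $M=2$, they follow from Lemmas 5 and 6. Indeed, $D$ is surjective, all $r_i$ are nonzero in a general fiber, and distinct solutions of (16) have distinct $x$ because $D^{\mathsf T}$ is injective.

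For $M>2$, put $z_{ij}=\lfloor(j-1)/2\rfloor$ and substitute

$$b=b'+Jz,\qquad x=x'+Jz .$$

At pixels in even rows, choose the branch of $r_p$ asymptotic to $J$. As $J\to\infty$, the vector $(Lx)_p/r_p$ tends to $(0,1)$, together with its derivatives, uniformly for bounded $x'$.

Up to a constant shift of $b'$, the limiting equations consist of $\lfloor M/2\rfloor$ independent copies of (16). If $M$ is odd, there is also a trivial linear system for the last row. For general $b'$, the limit has $\Delta^{\lfloor M/2\rfloor}$ nonsingular solutions with distinct $x'$. Its monodromy group is $S_\Delta^{\lfloor M/2\rfloor}$.

Choose finitely many loops that generate this group. Their lifts are compact paths of nonsingular solutions. By the implicit function theorem, these solutions and their permutations persist for large $J$ and for small perturbations of the loops and their common base point. We may therefore place the loops in the open set over which $\pi$ is a covering.

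It follows that $\deg\pi\ge\Delta^{\lfloor M/2\rfloor}$. Moreover, a subgroup of the monodromy group of $\pi$ preserves these solutions and induces $S_\Delta^{\lfloor M/2\rfloor}$ on them. This proves (1) and (2). □

### 4.3. Connections to Existing Algorithms

**Corollary 1.** *The following statements hold:*

(1) *Unless $\mathrm{PosSLP}\in\mathrm P$, no algorithm determines the set $\{p:(Lx^*)_p=0\}$ for all integer data in time polynomial in the number of pixels and the magnitudes of the data, in the Turing model.*

(2) *For the nonexceptional images in Theorem 2, $x^*$ cannot be obtained from rational numbers by finitely many field operations, extractions of radicals, and solutions of polynomial equations in one variable of degree less than $4^{N-1}$.*

**Proof.** Statement (1) follows from Theorem 1.

The numbers produced as in (2) lie in a finite normal extension of $\mathbb Q$ whose Galois group has composition factors that are cyclic or subquotients of $S_{\Delta-1}$. If this extension contained all pixels of $x^*$, the alternating group $A_\Delta$ would be a subquotient of its Galois group. Since $A_\Delta$ is simple, it would be a subquotient of one composition factor. This is impossible, because it is nonabelian and has order greater than $(\Delta-1)!$. □

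Statement (1) shows that the exact polynomial-time algorithms in [8,9] have no isotropic counterpart unless $\mathrm{PosSLP}\in\mathrm P$. It applies equally to a procedure that runs an iterative method and then identifies the flat zones exactly.

For statement (2), consider Rv_PDFP$^2$O [6] applied to (2), with rational starting points and parameters and scalar dual metrics. Each step uses only field operations, comparisons and square roots. On the nonexceptional images of Theorem 2, it therefore never reaches $x^*$ in finitely many steps, even if a final formula in radicals is appended. This already happens on the $3\times2$ grid, where the Galois group is $S_{16}$.

## 5. Conclusions

We proved that exact evaluation of the proximity operator of the standard isotropic total variation faces both a computational and an algebraic obstruction. Detecting an edge of the minimizer is PosSLP-hard for polynomially bounded integer data. On each fixed grid of size at least $3\times2$, for fixed rational $\mu$, almost all integer images, in the sense of Theorem 2, have minimizers that generate fields of exponential degree and cannot be expressed by radicals. These results support the working assumption behind primal-dual fixed-point algorithms.

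We have not proved a converse reduction from exact denoising to PosSLP. It also remains to determine whether the hardness persists for a fixed number of gray levels and a fixed regularization parameter.
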